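# The Price of Folding Optimizer State in Nonconvex Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Memory-efficient optimizers shrink the optimizer state while aiming to keep the convergence rate. Their guarantees usually treat the weights as real numbers, which can conceal any amount of state. We count every bit stored between queries, allow arbitrary algorithms, and determine how many stochastic gradients are needed to find an $\epsilon$-stationary point of a nonconvex loss. The results hold for fixed problem constants, small $\epsilon$ and dimension $d\ge\epsilon^{-3}$.

In the worst case, the answer alone takes $2\log_2(1/\epsilon)\pm O(1)$ bits per parameter. Suppose that $b$ further bits per parameter are available, with $b$ at least a sufficiently large constant. For smooth losses and bounded-variance noise, the complexity is $\Theta\big(\epsilon^{-4}(1+b^{-1}\log(1/\epsilon))\big)$. If in addition the Hessian is Hölder continuous with exponent $\nu\in(0,1]$ and the noise is sub-Gaussian, the dependence on $b$ disappears. A constant $b$ then gives $\Theta(\epsilon^{-3-1/(1+\nu)})$, which no amount of memory improves.

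## 1 Introduction

Optimizer state takes a large share of the memory used to train language models. FOAM (Wen et al., 2025) reduces it by storing Adam's moments only for averages of $2^l$ neighboring gradient entries. The remainder of the gradient is passed directly to the weights. Its authors state a nonconvex convergence bound whose order does not depend on the fold level $l$.

That bound concerns real-valued weights. Many small, noisy residuals are useful only if something adds them up, and in FOAM the low-order digits of the weights do so. Those digits are also memory. This raises a question about all optimizers: once every digit is counted, can the state be folded without slowing training?

We answer it up to constant factors, for fixed problem constants, small $\epsilon$ and $d\ge\epsilon^{-3}$. By *state* we mean all memory beyond the worst-case size of the answer, and we allow at least a sufficiently large constant number of state bits per parameter. The contributions are the following.

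- **A tight price under the standard assumptions.** For smooth losses and bounded-variance noise, restricting the state to a fraction $2^{-l}$ of the answer's size multiplies the optimal number of gradients by $\Theta(2^l)$. The lower bound covers every algorithm, including those that read, re-encode or discard their weights. Its hard instances have Gaussian noise and bounded gradients, so they satisfy all three assumptions of Wen et al.
- **No price under a Hölder Hessian.** With sub-Gaussian noise and any positive Hölder exponent, $O(1)$ state bits per parameter attain the best rate possible with unrestricted memory. For a Lipschitz Hessian this rate is $\epsilon^{-7/2}$, with no logarithmic factor. One algorithm is therefore optimal in gradients up to a constant factor and in total memory up to an additive $O(d)$ bits.

## 2 Related Works

| Work | Hessian | Memory | Gradients |
|---|---|---|---|
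| Ghadimi & Lan; Arjevani et al. | bounded | real numbers | $\Theta(\epsilon^{-4})$ |
| **Theorem 4.5** | bounded | answer $+\,bd$ bits | $\Theta(\epsilon^{-4}(1+b^{-1}\log\frac1\epsilon))$ |
| Fang et al. | Lipschitz | real weights and their average | $\tilde O(\epsilon^{-7/2})$ |
| Cutkosky & Mehta | Lipschitz | real weights and momentum | $O(\epsilon^{-7/2})$ |
| **Theorem 4.6**, $\nu=1$ | Lipschitz | answer $+\,O(d)$ bits | $\Theta(\epsilon^{-7/2})$ |

Without a memory limit, the rate $\epsilon^{-4}$ of SGD (Ghadimi & Lan, 2013) is optimal (Arjevani et al., 2023). Rescaling the same hard instances gives the exponent $7/2$ for Lipschitz Hessians. Our construction follows the chain principle of that work and of Carmon et al. (2020). Its new feature is that each link can be opened only while the memory is occupied by a precise location.

Fang et al. (2019) analyze SGD by freezing the Hessian, splitting its spectrum by sign, and comparing with a noiseless path. We use their decomposition. A logarithmic loss would hide the whole effect studied here, and we avoid it by ending epochs at randomized times. Cutkosky & Mehta (2020) avoid logarithms by using a momentum vector.

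Our memory model is that of Woodworth & Srebro (2019). Marsden et al. (2022) and Menart et al. (2026) prove superlinear memory bounds in it for high-accuracy nonsmooth convex optimization. The closest results to our lower bound concern streaming statistics. Braverman et al. (2020) show that approximately summing $m$ random bits needs $\Omega(\log m)$ memory, with a direct-sum theorem. Lemma A.1 is a Gaussian version of their information–variance argument. Brown et al. (2022) apply that information measure conditionally on the unknown parameter. Wu et al. (2026) separate working memory from answer size in Gaussian mean estimation. These works do not treat stationary points of nonconvex losses.

Our algorithms use unbiased quantization (Alistarh et al., 2017) and the iteration of Landweber (1951).

## 3 Motivation and Algorithm

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$.

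### 3.1 Finite-Memory Optimizers

An *$M$-bit optimizer with $T$ queries* has memory contents $S_0,\dots,S_T\in\{0,1\}^M$, with $S_0$ fixed, and a random tape $\omega$. It runs
$$X_t=x_t(S_t,\omega),\qquad G_t=\nabla f(X_t)+\text{noise},\qquad S_{t+1}=\Phi_t(S_t,G_t,\omega),$$
and outputs $X_T\in\mathbb R^d$. The maps $x_t$ and $\Phi_t$ are arbitrary measurable maps. The clock, the tape and computation within a step are free. Everything else carried between queries, including the weights, belongs to $S_t$. We write
$$M=2d\log_2(1/\epsilon)+bd$$
and call $b$ the number of state bits per parameter.

Even SGD has state in this sense. It must average about $\epsilon^{-2}$ gradients to resolve a signal of size $\epsilon$. This takes order $\log(1/\epsilon)$ extra bits per parameter, in either an accumulator or the weights.

### 3.2 Blocked Estimation

For a vector with $k$ entries, $\mathrm{round}_h$ denotes unbiased coordinatewise rounding to $(h/\sqrt k)\mathbb Z^k$. Its error has norm at most $h$. By comparing volumes, this grid has at most $(CR/h)^k$ points of norm at most $R$, for $R\ge h$.

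**Algorithm 1: $\mathrm{Est}(u;B,m,\rho)$.** The target is $u=\nabla f(x)$ or $u=\nabla f(x')-\nabla f(x)$. Split the coordinates into $B$ blocks of size at most $2d/B$. For each block in turn:

1. Make $m$ fresh queries, or $m$ pairs for a difference. Sum the block's entries, with the appropriate signs, in one accumulator. Apply $\mathrm{round}_{\epsilon^{10}}$ after each addition.
2. Let $\bar u$ be the accumulator divided by $m$. Let $h$ be the least power of two with $h\ge\epsilon^{10}+\rho|\bar u|/2$. Store $h$ and $\mathrm{round}_h(\bar u)$, and clear the accumulator.

Return the stored blocks as one vector.

**Algorithm 2: Descent and polishing.** A phase of length $n$ makes a uniformly random number of steps from $\{0,\dots,n-1\}$. Each step begins with $\hat g=\mathrm{Est}(\nabla f(x);B,m,\rho)$.

- A *descent step* sets $x\leftarrow\mathrm{round}_h(x-\hat g/L)$.
- A *polishing step*, used after rescaling to $L=1$, sets $x'=x+\ell\hat g/|\hat g|$, with $0/0=0$. It computes $\hat u=\mathrm{Est}(\nabla f(x')-\nabla f(x);B,m,\rho)$ and sets $x\leftarrow\mathrm{round}_h\big(x-|\hat g|\hat u/(8\ell)\big)$.

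Using $B$ blocks divides the accumulator's size by $B$ and multiplies the number of queries by $B$. Under smoothness alone, this exchange is optimal. Under a Hölder Hessian, descent can use weights coarser than the final answer, and the freed digits hold the accumulator. A short polishing phase then recovers those digits.

## 4 Theoretical Results

**Assumption 4.1 (Smoothness).** The gradient of $f$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

**Assumption 4.2 (Bounded variance).** A query at $x$ returns $\nabla f(x)+\xi$. The noise is a fresh draw from a law depending only on $x$, with $\mathbb E\xi=0$ and $\mathbb E|\xi|^2\le\sigma^2$.

**Assumption 4.3 (Hölder Hessian and light tails).** For some $\nu\in(0,1]$, $\|\nabla^2f(x)-\nabla^2f(y)\|\le L_\nu|x-y|^\nu$ for all $x,y$. Also $\|\xi\|_p\le\sigma\sqrt p$ for all $p\ge2$.

Let $\mathcal T(\epsilon,d,b)$ be the least $T$ for which some $M$-bit optimizer achieves $|\nabla f(X_T)|\le\epsilon$ with probability at least $2/3$ on every admissible loss and oracle.

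Fix positive $L,\Delta,\sigma$ and, where relevant, $L_\nu,\nu$. There are $b_0\ge1$ and $\epsilon_0>0$, depending only on these constants, such that the following statements hold for all $\epsilon\le\epsilon_0$ and $d\ge\epsilon^{-3}$.

**Proposition 4.4 (Size of the answer).** Under Assumptions 4.1–4.2, with or without Assumption 4.3, $\mathcal T(\epsilon,d,b)=\infty$ for $b\le-b_0$.

**Theorem 4.5 (The price of folding).** Under Assumptions 4.1–4.2, for every $b\ge b_0$,
$$\mathcal T(\epsilon,d,b)=\Theta\left(\frac{L\Delta\sigma^2}{\epsilon^4}\left(1+\frac{\ln(1/\epsilon)}b\right)\right),$$
with absolute implied constants. The lower bound holds with isotropic Gaussian noise and $\sup|\nabla f|=O(\sqrt{L\Delta})$. Below that bound, every optimizer has an instance on which all of $X_0,\dots,X_T$ have gradient norm above $\epsilon$ with probability at least $0.9$.

**Theorem 4.6 (Folding at no asymptotic cost).** Under Assumptions 4.1–4.3, for every $b\ge b_0$,
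$$\mathcal T(\epsilon,d,b)=\Theta\left(\frac{L_\nu^{1/(1+\nu)}\Delta\sigma^2}{\epsilon^{3+1/(1+\nu)}}\right),$$
with implied constants depending only on $\nu$.

A state fraction $2^{-l}$ means $b=2^{1-l}\log_2(1/\epsilon)$. Theorem 4.5 then gives a slowdown of $\Theta(2^l)$ as long as $b\ge b_0$. The slowdown reaches $\Theta(\log(1/\epsilon))$ at constant $b$. Gaussian noise satisfies the moment condition of Assumption 4.3, so the contrast between the two theorems comes from the Hessian.

Spare precision in the weights counts toward $b$. Theorem 4.5 therefore does not contradict guarantees stated in real arithmetic, or FOAM's experiments.

## 5 Conclusion

When all stored bits are counted, the cost of folding depends on the regularity of the loss. In the regime of Section 4, smoothness alone forces an inverse relation between state and data, and blocked accumulation attains it. With a Hölder Hessian and sub-Gaussian noise, the optimal rate needs only $O(d)$ bits beyond the answer. These are worst-case asymptotic results, and we have not optimized their constants.

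## A Lemmas and Proofs

The constants $c,C$ are absolute, except that they may depend on $\nu$ wherever Assumption 4.3 is used. Constants $C'$ may depend on all problem constants. None depends on $\epsilon$, $d$ or $b$. We use the following standard inequalities.

- **Hardy.** For $u_i\ge0$, $\sum_k\big(k^{-1}\sum_{i=1}^ku_i\big)^2\le4\sum_iu_i^2$.
- **Burkholder.** For Euclidean martingale differences and $p\ge2$, $\|\sum\eta_i\|_p\le C_p\|(\sum|\eta_i|^2)^{1/2}\|_p\le C_p(\sum\|\eta_i\|_p^2)^{1/2}$, with $C_p$ independent of the dimension.
- **Spherical caps.** For $v$ uniform on the unit sphere of $\mathbb R^k$, a unit vector $e$ and $t\ge0$, $\mathbb P(\langle v,e\rangle\ge t)\le e^{-kt^2/2}$.
- **Van Trees** (Gill & Levit, 1995). Let $\Pi$ be the law on $[-d_0^{-1/2},d_0^{-1/2}]^{d_0}$ with density $\prod_i\sqrt{d_0}\cos^2(\pi\sqrt{d_0}\,w_i/2)$. Suppose a finite-valued observation has probabilities that are $C^1$ in $w$, and Fisher information of trace at most $I$. Then for $w\sim\Pi$, every estimator satisfies $\mathbb E|\hat w-w|^2\ge d_0^2/(\pi^2d_0^2+I)$.

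### A.1 Additional Lemmas

Lemmas A.1–A.3 give the lower bounds, and Lemmas A.4–A.6 give the upper bounds.

**Lemma A.1 (Memory needed for summation).** Let $S_0$ be constant and $S_t=\Phi_t(S_{t-1},\zeta_t,\omega_t)$ for $1\le t\le m$, where $m\ge2$. Assume $\zeta_t\sim N(0,I_d)$, all $\zeta_t,\omega_t$ are independent, and each $S_t$ takes at most $W$ values. Let $Z_t=D_t(S_{t-1})\zeta_t$ with $\|D_t\|\le1$. Then
$$v:=\Big\|\mathbb E\Big[\sum_tZ_t\,\Big|\,S_m\Big]\Big\|_2^2\le m\min\Big\{d,\frac{16\ln W}{\ln m}\Big\}.$$

*Proof.* The bound $md$ follows from orthogonality of the $Z_t$.

Extend $S_t$ constantly before time $0$ and after time $m$, and put $Z_j=0$ for $j\notin[1,m]$. For $j\le t$ let $u(j,t)=\|\mathbb E[Z_j\mid S_{j-1},S_t]\|_2$. A law with mean $a$ has relative entropy at least $|a|^2/2$ with respect to $N(0,I_d)$. With data processing, this gives, for $1\le j\le m$,
$$\tfrac12u(j,t)^2\le I(\zeta_j;S_t\mid S_{j-1})\le I(S_j;S_t\mid S_{j-1})=H(S_t\mid S_{j-1})-H(S_t\mid S_j).$$
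Hence $\sum_{j\le t}u(j,t)^2\le2\ln W$.

For a window $J=(t-k,t]$, put $Y_J=\mathbb E[\sum_{j\in J}Z_j\mid S_{t-k},S_t]$. The Markov property gives $\mathbb E[Z_j\mid S_{t-k},S_{j-1},S_t]=\mathbb E[Z_j\mid S_{j-1},S_t]$. Thus $\|Y_J\|_2\le\sum_{j\in J}u(j,t)$.

Tile $\mathbb Z$ by windows of length $k\le m$. The conditional expectation of $\sum Z_j$ given the states at all endpoints is $\sum_JY_J$. These states determine $S_m$, and the $Y_J$ are martingale differences. So $v\le\sum_J\|Y_J\|_2^2$. Summing over the $k$ shifts of the tiling yields
$$kv\le\sum_{t=1}^{2m}\Big(\sum_{i=0}^{k-1}u(t-i,t)\Big)^2.$$
Divide by $k^2$, sum over $k\le m$ and apply Hardy's inequality. This gives $v\ln m\le2m\cdot4\cdot2\ln W$. ∎

We now construct the hard loss. Fix smooth radial functions with values in $[0,1]$, whose profiles do not depend on the dimension:

- $\chi(u)=1$ for $|u|\le2$, $\chi(u)=0$ for $|u|\ge10$, and $|\nabla\chi|\le1/2$.
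- $\psi=1-\phi^6$, where $\phi(u)=0$ for $|u|\le1/40$ and $\phi(u)=1$ for $|u|\ge1/20$.
- $q$ is radially nonincreasing, vanishes for $|u|\ge1/2$, and has strictly negative radial derivative on $[1/40,1/20]$.

Put $\beta(u)=\sqrt{1+|u|^2}$. For $|w|\le1$, put $\mu_w(u)=\beta(u-\chi(u)w)-\beta(u)$. Adding $\mu_w$ to $\beta$ moves the minimizer to $w$ and changes nothing outside the ball of radius $10$. We have $|\mu_w|\le1$, and its derivatives in $(u,w)$ up to order three are bounded by $C$. The Jacobian $I-w\nabla\chi^\top$ has singular values at least $1/2$, and $|u-\chi(u)w|\ge\min\{|u-w|,1\}$. Therefore
$$|\nabla(\beta+\mu_w)(u)|\ge1/82\qquad\text{if }|u-w|\ge1/40.\tag{1}$$

Let $d=d_0+Nk$. The hidden parameters are $\theta\in\mathbb R^{d_0}$ with $|\theta|\le N$, vectors $w_j\in\mathbb R^{d_0}$ with $|w_j|\le1$, and unit vectors $v_j\in\mathbb R^k$, for $1\le j\le N$. Write $x=(\theta+z,y_1,\dots,y_N)$ and set
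$$a_j=\psi(y_j-v_j),\qquad\pi_j=(1-a_j)\prod_{i<j}a_i,\qquad h_j=A_1\mu_{w_j}(z)+\psi(z-w_j)\mu_{v_j}(y_j),$$
$$F(x)=A_1\beta(z)+\sum_j\big[\beta(y_j)-1-A_2q(y_j-v_j)\big]+\sum_j\pi_jh_j.$$
At link $j$, an optimizer must stay near $\theta$ to learn $w_j$, and must reach $\theta+w_j$ to learn $v_j$.

**Lemma A.2 (The hard loss).** For suitable absolute constants $A_1,A_2$:

1. $F(0)-\inf F\le CN$ and $|\nabla F|\le C\sqrt N$. The second and third derivatives of $F$ have operator norm at most $C$. Each product $a_1\cdots a_j$ is $C$-Lipschitz.
2. $|\nabla F(x)|>1/100$ whenever $|y_N-v_N|>1/2$.

*Proof.* (1) Restrict to a line through $x$ with unit direction $(p_0,\dots,p_N)$. For a function $g$ on this line, let $\|g\|_*=\sum_{i=0}^3|g^{(i)}(0)|/i!$. This seminorm is submultiplicative.

Put $e_j=1-a_j(x)$. Since $\psi=1-\phi^6$, the first three derivatives of $a_j$ along the line are at most $C\sqrt{e_j}\,|p_j|$. Young's inequality gives
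$$\|a_j\|_*\le(1-e_j/2)\exp(C|p_j|^2),\qquad\|1-a_j\|_*\le2e_j+C|p_j|^2.$$
Hence $\|a_1\cdots a_j\|_*\le C$. Since $\sum_j(e_j/2)\prod_{i<j}(1-e_i/2)\le1$, we also get $\sum_j\|\pi_j\|_*\le C$.

Moreover $\|h_j\|_*\le C(A_1+1)$. By polarization, the first three derivatives of $\sum\pi_jh_j$ are bounded by $C(A_1+1)$. The other terms of $F$ depend on separate blocks, so the derivative bounds follow. The bound on $F(0)-\inf F$ follows from $|\theta|\le N$, $\beta\ge1$ and $|\sum\pi_jh_j|\le A_1+1$.

(2) Choose $A_1=82(1+\sup|\nabla\psi|)$. Let $j$ be the first index with $a_j<1$, which exists because $a_N=0$.

If $a_j>0$, then $1/40<|y_j-v_j|<1/20$. For $A_2$ large enough, the term $A_2q$ forces $|\nabla_{y_j}F|\ge1$.

If $a_j=0$, then $a_1,\dots,a_j$ are at extreme values and have zero gradient. So $\pi_j=1$, the other $\pi_i$ vanish, and all $\nabla\pi_i$ vanish. If $|z-w_j|\ge1/40$, then (1) and the choice of $A_1$ give $|\nabla_zF|\ge1$. Otherwise $\psi(z-w_j)=1$, and
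$$\nabla_{y_j}F=\nabla(\beta+\mu_{v_j})(y_j)-A_2\nabla q(y_j-v_j).$$
The first term has norm at least $1/82$ by (1). Wherever the second is nonzero, both summands are positive multiples of $y_j-v_j$. ∎

**Lemma A.3 (Every link is slow).** Let the oracle return $\nabla F(x)+N(0,\varsigma^2I_d/d)$. Assume $d_0\ge d/2$, $m\ge2$, and
$$W\ge\max\{2,\ 100(T+1)2^M(10/N)^{d_0}\},\qquad m\le cd^2,\qquad m\min\Big\{1,\frac{\ln W}{d\ln m}\Big\}\le c\varsigma^2,$$
where $c$ is sufficiently small. If $T<Nm/25$, then every $M$-bit optimizer with $T$ queries has a choice of hidden parameters for which
$$\mathbb P\big(\min_t|\nabla F(X_t)|\le1/100\big)\le0.01+e^{-cN}+(T+1)Ne^{-3k/8}.$$

*Proof.* Independently draw $\theta$ uniformly from its ball, $w_j\sim\Pi$, and $v_j$ uniformly from the sphere. It suffices to prove the bound on average over these draws, for each fixed tape.

*Few configurations are near $\theta$.* Call a configuration $(t,S)$ *near* if its point $x_t(S)$ has $|z|\le10$. The expected number of near configurations is at most $(T+1)2^M(10/N)^{d_0}$. With probability at least $0.99$ there are at most $W$. Fix such a $\theta$.

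*A staged experiment.* Obtain $F_j$ from $F$ by replacing $\psi(z-w_j)$, and also $a_i$ and $q(y_i-v_i)$ for all $i\ge j$, by zero. Then $F_j$ depends only on $\theta,v_{<j},w_{\le j}$. The vector $w_j$ enters only through $A_1a_1\cdots a_{j-1}\mu_{w_j}(z)$.

Start a counter at $j=1$. At each point $X_t$, including the output, toss a coin with heads probability $\sin^2\varphi$, where $\varphi=\frac\pi2\psi((z-w_j)/2)$. On heads, increase $j$ and toss again at the same point, stopping if $j=N+1$. On tails, answer the query using $F_j$.

Heads implies $|z-w_j|\le1/10$, and tails implies $|z-w_j|>1/20$. So after tails, $\nabla F_j(X_t)=\nabla F(X_t)$ unless $|y_i-v_i|\le1/2$ for some $i\ge j$. Call this exception a *guess*. Until the counter exceeds $i$, the experiment does not use $v_i$. A guess requires $\langle v_i,y_i/|y_i|\rangle\ge\sqrt3/2$. Hence the probability of any guess is at most $(T+1)Ne^{-3k/8}$.

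If no guess occurs and the counter stays at most $N$, the experiment coincides with the real run. Lemma A.2 then shows that all gradients exceed $1/100$. It remains to control the counter.

*One stage.* Call a stage *short* if it ends in heads before answering $m$ queries. Condition on the history at the start of stage $j$ and on $v_{<j},w_{<j}$. Then $w=w_j$ still has law $\Pi$.

Define a Markov chain that records the successive near configurations of this stage, each with its coin. It is absorbed on heads, and moves to a terminal symbol if the run ends. After its fixed initial state, it takes at most $2W+1$ values. Run it for $m$ steps.

Far queries have answers whose law does not depend on $w$, and their coins always show tails. Each transition answers at most one near query, at the configuration from which it starts. Let $\zeta_i$ be the standardized noise of that answer. The score of the whole experiment with respect to $w$ is
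$$\frac{\sqrt d}{\varsigma}\sum_iJ_i^\top\zeta_i+\sum_i(\text{score of coin }i).$$
Here $J_i=\partial_w\nabla F_j$ at that query, or $J_i=0$ if there is none. For fixed $w$, it is a function of the previous state of the chain, and $\|J_i\|\le C$ by Lemma A.2. The coin scores are martingale differences with second moment at most $4\sup|\nabla_w\varphi|^2\le C$. Outcomes of probability zero contribute nothing, since a smooth nonnegative likelihood has zero gradient at its zeros.

The score of the final state is the conditional expectation of this sum. Apply Lemma A.1, placing the far noises and the coin randomness in $\omega_i$. The trace of the Fisher information of the final state is at most
$$\frac{Cd^2m}{\varsigma^2}\min\Big\{1,\frac{\ln W}{d\ln m}\Big\}+Cm\le d_0^2.$$

Let $\hat w$ be the vector $z$ of the final configuration if its coin shows heads, and $0$ otherwise. Van Trees gives
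$$0.09<\frac1{\pi^2+1}\le\mathbb E|\hat w-w|^2\le0.01+\mathbb P(\text{no heads}).$$
A short stage produces heads within these $m$ steps. So each stage is short with conditional probability at most $23/25$.

For the counter to reach $N+1$ with $T<Nm/25$, more than $24N/25$ stages must be short. By Azuma's inequality this has probability at most $e^{-cN}$. ∎

**Lemma A.4 (Blocked estimation).** Let $\rho\le1/2$, $B\le1/\epsilon$ and $m\le\epsilon^{-3}$. Algorithm 1 uses at most $2Bm$ queries and returns an unbiased estimate $\hat u$ with
$$\|\hat u-u\|_2\le\rho|u|+3\sigma/\sqrt m.$$
Under Assumption 4.3, also $\|\hat u-u\|_p\le\rho|u|+C_p\sigma\sqrt{B/m}$. If its accumulator stays below $\epsilon^{-10}$ in norm, it stores at most $d\log_2(C/\rho)+C(d/B)\ln(1/\epsilon)$ bits.

*Proof.* Every rounding is conditionally unbiased. The variances of the blocks add, so the exact block means have total $L^2$ error at most $\sigma\sqrt{2/m}$. Under Assumption 4.3, Burkholder's inequality bounds their total $L^p$ error by $C_p\sigma\sqrt{B/m}$.

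Rounding the accumulator adds at most $2\sqrt B\epsilon^{10}$. The final rounding adds at most $2\sqrt B\epsilon^{10}$ plus $\rho$ times the norm of the vector of block means. Since $\sqrt B\epsilon^{10}=o(\sigma/\sqrt m)$, both error bounds follow.

The grid count gives $\log_2(C/\rho)$ bits per finished coordinate and $C\ln(1/\epsilon)$ bits per accumulator coordinate. The $B$ exponents take at most $d$ bits in total. ∎

The next two lemmas assume $L=L_\nu=1$. For small $\delta>0$, define
$$\ell=\delta^{1/(1+\nu)},\qquad\kappa=\ell/\delta=\ell^{-\nu},\qquad r=\sqrt{\delta\ell},\qquad\gamma=\kappa^{1/4}r.$$
Thus $r^2=\kappa\delta^2=\ell^2/\kappa=\ell^{2+\nu}$ and $\delta\ll r\ll\gamma\ll\ell$. We measure closeness to a nearly stationary point by
$$\Gamma(x)=\min_y\big\{|\nabla f(y)|^2+\kappa^{-2}|x-y|^2\big\}.$$

**Lemma A.5 (Descent with coarse weights).** Let $x_0=0$ and $x_{t+1}=x_t-\nabla f(x_t)-\xi_t$. Suppose that, conditionally on the past, $\xi_t$ has mean zero and $\|\xi_t\|_p\le C_p(r+\kappa^{-1/4}|\nabla f(x_t)|)$ for all $p\ge2$. For $n=\lceil\Delta/\delta^2\rceil$ and small $\delta$,
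$$\frac1n\sum_{t<n}\mathbb E\Gamma(x_t)\le C\delta^2,\qquad\mathbb E\max_{t\le n}|x_t|\le C\Delta/\delta.$$

*Proof.* Call $x$ *steep* if $|\nabla f(x)|>\gamma$. For the analysis only, we cut the path into epochs. Shift time and space so that the current epoch starts at $x_0=0$. Denote its length by $\tau$, and put
$$\mathcal D=\mathbb E\Big[f(x_\tau)-f(0)+\delta|x_\tau|+\tfrac1{64}\sum_{t<\tau}\Gamma(x_t)\Big].$$
Expectations within an epoch are conditional on the history at its start.

If $x_0$ is steep, take $\tau=1$ and write $g=\nabla f(0)$. Smoothness gives $f(x_1)\le f(0)-\frac12|g|^2+\frac12|\xi_0|^2$. Also $\delta+\|\xi_0\|_2\le C\kappa^{-1/4}|g|$ and $\Gamma(0)\le|g|^2$. Hence $\mathcal D\le-\gamma^2/4$.

If $x_0$ is not steep, we will choose $\tau$ so that
$$\mathcal D\le C\delta^2\,\mathbb E\tau+\tfrac18\gamma^2\,\mathbb P(x_\tau\text{ steep}).\tag{2}$$

*Step 1: the epoch.* Let $H=\nabla^2f(0)$ and $Q(x)=\langle\nabla f(0),x\rangle+\frac12x^\top Hx$. Put $e_t=\nabla f(x_t)-\nabla Q(x_t)$. Then $|e_t|\le|x_t|^{1+\nu}$ and $|f(x)-f(0)-Q(x)|\le|x|^{2+\nu}$.

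Superscripts $+$ and $-$ denote projections onto the positive and nonpositive eigenspaces of $H$, and $H_+$ is the positive part of $H$. Define
$$g_t^-=\nabla Q(x_t)^-,\qquad\bar g_t=(I-H_+)^t\nabla f(0)^+,\qquad\bar x_t=-\sum_{i<t}\bar g_i,\qquad w_t=x_t^+-\bar x_t.$$
Here $\bar x_t$ is noiseless gradient descent on the positive part of $Q$. The recursion gives
$$x_t=-\sum_{i<t}(\bar g_i+g_i^-)-\sum_{i<t}(I-H_+)^{t-1-i}(e_i+\xi_i),\qquad w_t=-\sum_{i<t}(I-H_+)^{t-1-i}(e_i+\xi_i)^+.\tag{3}$$

Put $s_t=\delta+|\bar g_t|+|g_t^-|+|e_t|$. Draw a standard exponential variable $U$, independent of the path. Let $\tau$ be the first $t\ge1$ at which $\sum_{i<t}s_i\ge U\ell$ or $x_t$ is steep. Then $\tau\le K:=\lceil U\kappa\rceil$.

*Step 2: moments.* Condition on $U$. In this step, $\lesssim$ hides a constant depending on $p,\nu$ times a power of $1+U$. The variables $\tilde\xi_i=\xi_i\mathbf 1_{i<\tau}$ are martingale differences with conditional $L^p$ norm at most $C_pr$. So $Z_t=\sum_{i<t}(I-H_+)^{t-1-i}\tilde\xi_i$ satisfies $\|Z_t\|_p\lesssim r\sqrt t\lesssim\ell$ for $t\le K$.

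For $t<\tau$, (3) gives $|x_t|\le U\ell+|Z_t|$, and the next step has length at most $\gamma+|\tilde\xi_t|$. Using $\delta\sqrt K\lesssim r$, we obtain in turn
$$\|x_t\mathbf 1_{t\le\tau}\|_p\lesssim\ell,\qquad\|e_t\mathbf 1_{t<\tau}\|_p\lesssim\delta,\qquad\|w_t\mathbf 1_{t\le\tau}\|_p\lesssim r\sqrt t.\tag{4}$$

We also need to bound $w_t^\top Hw_t$. Since $\|H_+^{1/2}(I-H_+)^j\|\le(j+1)^{-1/2}$, the errors $e_i$ contribute $\lesssim\delta\sqrt K\lesssim r$ to $\|H_+^{1/2}w_t\mathbf 1_{t\le\tau}\|_p$. By Burkholder, the noise contributes at most $C_p\|V_t^{1/2}\|_p$, where
$$V_t=\sum_{i<t}v_i(t),\qquad v_i(t)=|H_+^{1/2}(I-H_+)^{t-1-i}\tilde\xi_i|^2.$$
The same operator bound gives $\|V_t\|_p\lesssim r^2\ln\kappa$.

The logarithm disappears when we sum over time. Each $v_i(t)$ is nonincreasing in $t$. Also $\sum_{t>i}v_i(t)\le|\tilde\xi_i|^2$, because $\sum_{j\ge0}\lambda(1-\lambda)^{2j}\le1$ for $\lambda\in[0,1]$. Thus
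$$\sum_tV_t^2\le2\sum_{i\le j}\sum_{t>j}v_i(t)v_j(t)\le2\sum_{i\le j}v_i(j+1)|\tilde\xi_j|^2.$$
For $i<j$, condition on the history before step $j$ and then sum over $j$. For $i=j$, use the fourth moment. This gives $\mathbb E\sum_tV_t^2\le CKr^4$.

For $t\ge1$, define $R_t=|w_t|^2/t+w_t^\top Hw_t+|x_t|^{2+\nu}+\delta|x_t|$. Combining the bounds above and integrating over $U$,
$$\mathbb E\sum_{t=1}^\tau R_t^2\le C\kappa r^4,\qquad\mathbb E\sum_{t=1}^\tau R_t^4\le C\kappa r^8\ln^4\kappa.\tag{5}$$

*Step 3: decrease.* The function $Q$ is concave on the nonpositive eigenspace, so
$$Q(x_{t+1}^-)\le Q(x_t^-)-\langle g_t^-,g_t^-+e_t+\xi_t\rangle.$$
Optional stopping gives $\mathbb EQ(x_\tau^-)\le\frac12\mathbb E\sum_{t<\tau}(|e_t|^2-|g_t^-|^2)$.

On the positive eigenspace, $Q(\bar x_t)\le-\frac12\sum_{i<t}|\bar g_i|^2$, and $|\bar g_i|$ is nonincreasing. Using $\langle\bar g_t,w_t\rangle\le t|\bar g_t|^2/4+|w_t|^2/t$, we get
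$$Q(x_t^+)\le-\tfrac14\sum_{i<t}|\bar g_i|^2+|w_t|^2/t+\tfrac12w_t^\top Hw_t.$$

Since $\nabla Q(x_t-w_t)=\bar g_t+g_t^-$, we also have
$$\Gamma(x_t)\le2s_t^2+2|x_t-w_t|^{2+2\nu}+\kappa^{-2}|w_t|^2.$$
By (4), the last two terms have expected sum over $t<\tau$ at most $C\kappa\delta^2=Cr^2$. The same holds for $\delta^2+|e_t|^2$. Put $\mathcal G=\mathbb E\sum_{t<\tau}s_t^2$, and use $s_t^2\le4(\delta^2+|\bar g_t|^2+|g_t^-|^2+|e_t|^2)$. We obtain
$$\mathcal D\le-\mathcal G/32+Cr^2+\mathbb ER_\tau.\tag{6}$$

*Step 4: the cost of stopping.* Condition on the whole path and on $\tau>t$. Since $U$ is memoryless, the threshold is crossed at time $t+1$ with probability at most $s_t/\ell$. Write $P=\mathbb P(x_\tau\text{ steep})$. Then
$$\mathbb ER_\tau\le\frac1\ell\,\mathbb E\sum_{t<\tau}s_tR_{t+1}+\frac{\gamma^2}{16}P+\Big(\frac{16}{\gamma^2}\Big)^3\mathbb E\sum_{t=1}^\tau R_t^4.$$
By Cauchy–Schwarz and (5), the first term is at most $Cr\sqrt{\mathcal G}\le\mathcal G/64+Cr^2$. The last term is at most $Cr^2\kappa^{-1/2}\ln^4\kappa\le Cr^2$.

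The same conditioning gives $1\le\ell^{-1}\mathbb E\sum_{t<\tau}s_t+P$. Since $r^2/\ell=\delta$, the accumulated term $Cr^2$ therefore satisfies
$$Cr^2\le C\delta\,\mathbb E\sum_{t<\tau}s_t+Cr^2P\le\mathcal G/64+16C^2\delta^2\,\mathbb E\tau+\gamma^2P/16$$
for small $\delta$. Substituting into (6) proves (2).

*Step 5: summation.* Return to the original coordinates, and use a fresh $U$ for each epoch. Replacing $f$ by $f-\frac18\gamma^2\mathbf 1_{\text{steep}}$ in $\mathcal D$ gives the upper bound $C\delta^2\mathbb E\tau$ for both kinds of epoch.

At most $n$ epochs start before time $n$. Their lengths are at most $K^*=1+\kappa\max_{i\le n}U_i$, and $\|K^*\|_2\le C\kappa\ln n=o(n)$. Summing over these epochs,
$$\mathbb E\Big[\delta\sum_{\text{epochs}}|\text{displacement}|+\tfrac1{64}\sum_{t<n}\Gamma(x_t)\Big]\le\Delta+\gamma^2+Cn\delta^2\le Cn\delta^2.$$
This proves the first claim, and the second at the endpoints of epochs.

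Any other point $x_t$ with $t\le n$ lies within $K^*(\gamma+\max|\xi_i|)$ of its epoch's start, where the maximum is over non-steep steps $i<n$. The expectation of this bound is at most $C\kappa(\gamma+r\sqrt n)\ln n=o(1/\delta)$, because $\kappa\le\delta^{-1/2}$. ∎

**Lemma A.6 (Polishing).** Suppose $|\nabla f(y)|\le C_1\delta$ and the starting point is within $C_1\ell$ of $y$. Use polishing steps with $\rho=1/4$, $m=\lceil9\sigma^2/\delta^2\rceil$ and $h=\delta$, under the conditions of Lemma A.4. There is a phase length $n'\le\kappa^2$ such that, with probability at least $0.98$, all iterates stay within $C_2\ell$ of $y$ and the output has gradient norm at most $C_2\delta$. The constant $C_2$ depends only on $C_1$.

*Proof.* Write $g=\nabla f(x)$, $H=\nabla^2f(x)$, $D=|x-y|$ and $s=|\hat g|\hat u/\ell$. Lemma A.4 gives $\|\hat g\|_2\le\frac54|g|+\delta$ and, conditionally on $\hat g$, $\|\hat u\|_2\le\frac32\ell$. Hence $\mathbb E|s|^2\le8|g|^2+8\delta^2$.

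The Hölder condition gives
$$|\mathbb E[s\mid\hat g]-H\hat g|\le|\hat g|/\kappa,\qquad|H(x-y)-g|\le C_1\delta+D^{1+\nu}.$$
Let $A=10\sqrt{C_1^2+1}$. While $D\le A\ell$, these bounds and Young's inequality yield $\langle x-y,\mathbb Es\rangle\ge\frac34|g|^2-C_A\delta^2$. The step is $-s/8$ followed by unbiased rounding. After enlarging $C_A\ge1$, we get
$$\mathbb ED_{\text{next}}^2\le D^2-|g|^2/16+C_A\delta^2.$$

Take $n'=\lfloor\kappa^2/C_A\rfloor$. Let $\vartheta$ be the first time with $D>A\ell$, capped at $n'$. Then
$$\mathbb ED_\vartheta^2+\tfrac1{16}\mathbb E\sum_{t<\vartheta}|\nabla f(x_t)|^2\le(C_1^2+1)\ell^2.$$
So the iterates leave the ball with probability at most $0.01$. Since $\ell^2/n'\le2C_A\delta^2$, Markov's inequality at the uniformly random output time completes the proof. ∎

### A.2 Proof of Proposition 4.4

For a small constant $a>0$ depending on the problem constants, let
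$$f(x)=4\epsilon\,\beta(x-\theta)+a\big(1-e^{-|x-\theta|^2}\big),$$
with $\theta$ uniform in the ball of radius $\Delta/(16\epsilon)$ in $\mathbb R^d$. With exact gradients, all assumptions hold for small $\epsilon$.

The radial derivative exceeds $2\epsilon$ when $|x-\theta|\ge1$, and is at least $2a|x-\theta|/e$ otherwise. So every $\epsilon$-stationary point is within $2\epsilon/a$ of $\theta$. For each tape there are at most $2^M$ outputs. The success probability is therefore at most
$$2^M\Big(\frac{32\epsilon^2}{a\Delta}\Big)^d=\Big(\frac{32\cdot2^b}{a\Delta}\Big)^d\le\frac12$$
when $b\le-b_0$ and $b_0$ is large enough. ∎

### A.3 Proof of Theorem 4.5

**Lower bound.** Take $f(x)=100\epsilon\ell F(x/\ell)$ with noise $N(0,\sigma^2I_d/d)$, and set
$$\ell=C\epsilon/L,\qquad N=\lfloor c\Delta/(\epsilon\ell)\rfloor,\qquad k=\lceil30\ln(1/\epsilon)\rceil,\qquad\varsigma=\sigma/(100\epsilon).$$
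Lemma A.2 gives Assumption 4.1 and $|\nabla f|\le C\sqrt{L\Delta}$.

Let $m=\lfloor c\varsigma^2(1+\ln(1/\epsilon)/b)\rfloor$ and $T<Nm/25$. For small $\epsilon$, we have $1/\epsilon\le m\le\epsilon^{-3}$, $T\le\epsilon^{-5}$ and $Nk\ln N=o(d)$. Since $\log_2(N/10)\ge2\log_2(1/\epsilon)-C'$,
$$\log_2\big[100(T+1)2^M(10/N)^{d_0}\big]\le(b+C')d\le2bd$$
for $b\ge b_0$. Lemma A.3 thus applies with $W=2^{2bd}$, and its probability bound is below $0.1$. Finally, $Nm$ has the claimed order.

**Upper bound.** Run descent from $0$ with
$$B=\lceil C\ln(1/\epsilon)/b\rceil,\quad m=\lceil(90\sigma/\epsilon)^2\rceil,\quad\rho=\tfrac14,\quad h=\frac{\epsilon}{30L},\quad n=\Big\lceil\frac{100L\Delta}{\epsilon^2}\Big\rceil.$$
Each step has the form $x_{t+1}=x_t-(\nabla f(x_t)+\xi_t)/L$. By Lemma A.4, the conditional second moment of $\xi_t$ is at most $|\nabla f(x_t)|^2/8+\epsilon^2/100$. Summing the inequalities
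$$f(x_{t+1})\le f(x_t)-\frac{|\nabla f(x_t)|^2-|\xi_t|^2}{2L}$$
gives $n^{-1}\sum_{t<n}\mathbb E|\nabla f(x_t)|^2\le0.04\epsilon^2$. So the output is $\epsilon$-stationary with probability at least $0.96$. The expected path length is at most $n\epsilon/L\le C'/\epsilon$.

To enforce the memory limit, abort if an iterate leaves a ball of radius $C'/\epsilon$ or the accumulator exceeds $\epsilon^{-10}$ in norm. For $C'$ large enough, the first event has probability at most $0.01$. Inside the ball, gradients are at most $C'/\epsilon$, since $|\nabla f(0)|\le\sqrt{2L\Delta}$. There are at most $\epsilon^{-5}$ queries, so the norms of all answers have expected sum at most $C'\epsilon^{-6}$. The second event thus has probability $o(1)$.

The weights take at most $2d\log_2(1/\epsilon)+C'd$ bits, and Algorithm 1 takes at most $Cd+bd/2$. The total is at most $M$ for $b\ge b_0$. The number of queries is at most $nBm$, as required. ∎

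### A.4 Proof of Theorem 4.6

**Lower bound.** Use the construction of A.3 with $\ell=(C\epsilon/L_\nu)^{1/(1+\nu)}$ and $m=\lfloor c\varsigma^2\rfloor$. The Hessian of $F$ is bounded and Lipschitz, hence $\nu$-Hölder with an absolute constant. So $f$ satisfies Assumption 4.3, and its smoothness constant $C\epsilon/\ell$ is below $L$ for small $\epsilon$. With this $m$, the conditions on $m$ in Lemma A.3 hold for every $W$. The lemma therefore gives $\mathcal T\ge Nm/25\ge c\Delta\sigma^2/(\epsilon^3\ell)$ for every $M$.

**Upper bound.** Rescale the argument and the values of $f$ so that $L=L_\nu=1$. This preserves the claimed rate and changes the memory budget by at most $C'd$. Let $\delta=c_\nu\epsilon$, with $c_\nu\le1$ chosen last, and define $\ell,\kappa,r$ as before Lemma A.5.

First run descent with
$$B=\lceil C/\nu\rceil,\qquad m=\lceil\sigma^2/r^2\rceil,\qquad\rho=\kappa^{-1/4},\qquad h=r,\qquad n=\lceil\Delta/\delta^2\rceil.$$
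Lemma A.4 verifies the hypothesis of Lemma A.5. With probability at least $0.98$, all iterates have norm at most $C'/\epsilon$ and the output satisfies $\Gamma(x)\le C_1^2\delta^2$.

Then polish with $B'=\lceil\ln(1/\epsilon)\rceil$ blocks. By Lemma A.6, the final gradient is at most $C_2\delta$ with conditional probability at least $0.98$. The constants $C_1,C_2$ depend only on $\nu$, so we may take $c_\nu=\min\{1,1/C_2\}$. The abort rules of A.3 add only $o(1)$ to the failure probability.

*Memory.* Since $r=\delta\sqrt\kappa$, descent stores at most
$$\underbrace{2d\log_2\tfrac1\epsilon-\tfrac d2\log_2\kappa}_{\text{weights}}+\underbrace{\tfrac d4\log_2\kappa}_{\text{gradient}}+\underbrace{\tfrac{Cd}B\ln\tfrac1\epsilon}_{\text{accumulator}}+C'd$$
bits. We have $\ln\kappa\ge\frac\nu2\ln(1/\epsilon)$. So the choice of $B$ makes this at most $2d\log_2(1/\epsilon)+C'd$.

Polishing stores the weights in $2d\log_2(1/\epsilon)+C'd$ bits. The vectors $\hat g,\hat u$ and the accumulator take $Cd$ more, and $x'$ is computed from $x$ and $\hat g$. Both phases fit in $M$ bits for $b\ge b_0$.

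*Queries.* Descent makes at most $nBm\le C\Delta\sigma^2/(\delta^3\ell)$ queries, which has the claimed order. Polishing makes at most $C\kappa^2B'\sigma^2/\delta^2$. The ratio of the second bound to the first is $O(\ell^{2-\nu}\ln(1/\epsilon)/\Delta)=o(1)$. ∎

## B Future Works

- The results do not locate the feasibility threshold inside the constant window $|b|<b_0$, and do not treat dimensions below $\epsilon^{-3}$.
- Lemma A.5 uses higher moments of the noise. We do not know whether bounded variance suffices for Theorem 4.6.
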